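# The Matrix–Vector Complexity of the Second-order Cone Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many products with $M$ and $M^\top$ are needed to solve the second-order cone linear complementarity problem (SOCLCP) to backward error $\epsilon$, with no monotonicity assumption on $M$. The problem is assumed solvable and is normalized so that $M$, $q$ and some solution have norm at most one. For one cone of dimension $n$, a randomized method needs only $O(\epsilon^{-2}\log^2(n/\epsilon))$ products. Once $n$ exceeds a fixed power of $1/\epsilon$, no randomized algorithm can improve the exponent $2$. For a product of a fixed number $m$ of such cones, we prove a lower bound of order $\epsilon^{-(m+1)}$, up to logarithms. A deterministic Krylov method attains this exponent when the associated matrix pencil has an inverse of norm at most $1/\epsilon$ at the solution. Without that assumption we obtain the exponent $2m$. The same bounds hold for testing approximate membership in the range of the SOCLCP.

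**Key words.** SOCLCP; Range of the SOCLCP; $J_n$-eigenvalue; Krylov subspace; Query complexity

**AMS subject classifications.** 90C33, 65K05, 68Q17

## 1 Introduction

Let $\mathbb K^k=\{(x_1,\bar x)\in\mathbb R\times\mathbb R^{k-1}:\|\bar x\|\le x_1\}$, and let $\mathbb K=\mathbb K^{n_1}\times\cdots\times\mathbb K^{n_m}\subset\mathbb R^n$. For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the SOCLCP asks for a vector $x$ with

$$\mathbb K\ni x\perp Mx+q\in\mathbb K. \tag{1.1}$$

We write $\mathrm{SOL}(M,\mathbb K,q)$ for the solution set. The *range* $\mathcal R(\mathbb K,M)$ consists of the vectors $q$ for which this set is nonempty.

For one cone, (1.1) is governed by the pencil $M-sJ_n$, where $J_n=\mathrm{diag}(1,-1,\dots,-1)$. Yang and Yuan [14] used this pencil to characterize the globally uniquely solvable (GUS) property. Their geometry underlies the bisection, splitting and Krylov methods of [16, 17, 18], which assume the GUS property or positive definiteness. Yang, Zhang and Shen [15] extended it to pseudomonotone matrices. They proved that the cones $(M-sJ_n)\mathbb K^n$ are nested on each side of a $J_n$-eigenvalue, described the range through the corresponding eigenvector, and left numerical methods for future work.

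This raises a more basic question. How much work does it take to solve a large SOCLCP, or to recognize its range, when no such nesting is available? We measure work by the number of products with $M$ and $M^\top$, as is usual for large-scale problems.

This measure is well understood for linear equations and least squares [1, 7, 12], symmetric eigenvalue problems [11, 13], and the trust-region subproblem [4, 9]. For monotone $M$, accelerated extragradient methods reach backward error $\epsilon$ with $O(1/\epsilon)$ products, whatever the number of cones [3]. For general $M$ we know of no earlier upper bound that is sublinear in $n$, and of no lower bound beyond those inherited from linear algebra. The lower bounds for Brouwer fixed points [10] do not apply, since they hide a nonlinear map, whereas here only a matrix is hidden.

Our results are as follows. In all of them $m$ is fixed, and $M$, $q$ and some solution have norm at most one.

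1. We show that $O((\epsilon^{-1}\log(n/\epsilon))^{2m})$ products suffice for a randomized algorithm, with no further assumption (Theorem 3.2). If the pencil has an inverse of norm at most $\kappa$ at the solution, then $O((\kappa\log(1/\epsilon))^{m+1})$ products suffice deterministically (Theorem 3.1).

2. We show that every randomized algorithm needs $\Omega(\epsilon^{-(m+1)}\log^{-4(m+1)}(1/\epsilon))$ products when the cone dimensions exceed a fixed power of $1/\epsilon$. This holds even if $\kappa\le1/\epsilon$, and even for distinguishing solvable instances from those where $q$ is $\epsilon$-far from the range (Theorem 4.1).

Thus, up to logarithms, the complexity of the single-cone problem is $\epsilon^{-2}$. In particular, no bisection in $s$ that spends about $1/\epsilon$ products per step can handle all matrices. For several cones and $\kappa=1/\epsilon$, each cone costs exactly one more power of $1/\epsilon$.

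Several ingredients come from elsewhere. The upper bounds use random starting vectors [4, 11] and Krylov spaces of polynomial coefficients, as in parametric model reduction [6]. The hard instances imitate iterated Even–Mansour ciphers [8], and we compare transcripts as in the H-coefficient method [5]. Lemma 2.3 is a form of the Poisson kernel law of scattering theory [2]. The main new steps are the fixed point argument in Theorem 3.2, the estimates for linear queries in Section 4.1, and the encoding with exactly $m$ cones in Section 4.2.

Section 2 contains the model and the preliminary lemmas. Section 3 proves the upper bounds and Section 4 the lower bound. Section 5 lists the questions that remain.

## 2 Notations and preliminary results

We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle x,y\rangle=x^*y$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $m$.

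### 2.1 The pencil and the computational model

The first coordinate of a block of $\mathbb R^n$ is its *head*, and the others form its *tail*. Let $e_i$ be the unit vector of the $i$th head and $P_i$ the projection onto the $i$th tail. Put $P=\sum_iP_i$ and $J=I-2P$. For $t\in[0,1]^m$ define

$$D(t)=\mathrm{diag}(t_1I_{n_1},\dots,t_mI_{n_m}),\qquad H(t)=MD(t)-J(I-D(t)).$$

Let $\mathcal C(t)$ be the set of $v\in\mathbb K$ whose $i$th block lies on the boundary of $\mathbb K^{n_i}$ whenever $0<t_i<1$.

**Lemma 2.1.** *A vector $x$ solves (1.1) if and only if there are $t\in[0,1]^m$ and $v\in\mathcal C(t)$ with*

$$x=D(t)v,\qquad H(t)v+q=0. \tag{2.1}$$

*In that case $v=x+J(Mx+q)$.*

*Proof.* Two vectors $x,y\in\mathbb K^k$ are orthogonal exactly when $x=0$, or $y=0$, or $x$ is on the boundary and $y=sJ_kx$ with $s>0$; see [15, Lemma 2.3]. In these cases take $t=0$, $1$ and $1/(1+s)$, respectively. Then $x=tv$ and $y=(1-t)J_kv$ for $v=x+J_ky$. Apply this to each block. □

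We call $x$ an *$\epsilon$-solution* if $x\in\mathrm{SOL}(M,\mathbb K,q')$ for some $q'$ with $\|q'-q\|\le\epsilon$. Equivalently, $x\in\mathbb K$ and $\mathrm{dist}(Mx+q,\mathbb K\cap x^\perp)\le\epsilon$. This can be checked with one product.

An instance $(M,q)$ is *admissible* if $\|M\|\le1$, $\|q\|\le1$, and it has a solution of norm at most one. For this solution, (2.1) holds with $\|v\|\le3$ and $\|H(t)\|\le2$. An admissible instance is *$\kappa$-regular* if such a solution has a representation (2.1) with $\|H(t)^{-1}\|\le\kappa$. For $m=1$ and $t=1/(1+s)$ we have $H(t)=t(M-sJ_n)$, so regularity keeps $s$ away from the $J_n$-eigenvalues of [15].

An *algorithm* knows $\mathbb K$, $q$ and $\epsilon$. It chooses vectors $u$ adaptively, possibly at random, and receives $Mu$ or $M^\top u$ exactly. Only these products are counted.

### 2.2 Transfer matrices of random unitary matrices

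Let $d\ge2$, let $E:\mathbb C^p\to\mathbb C^{pd}$ be the inclusion of the first $p$ coordinates, and put $Q=I-EE^*$. For a contraction $U$ with $I-QU$ invertible, define

$$S(U)=E^*U(I-QU)^{-1}E=U_{11}+U_{12}(I-U_{22})^{-1}U_{21}. \tag{2.2}$$

If $x=E\psi+QUx$, then $\|x\|^2=\|\psi\|^2+\|QUx\|^2$, and hence

$$\|S(U)\psi\|^2=\|\psi\|^2-\|x\|^2+\|Ux\|^2.$$

So $S(U)$ is a contraction, and it is unitary when $U$ is. Moreover, $S(\mathrm{diag}(G,I)U)=GS(U)$ for unitary $G$. Therefore (2.2) maps a Haar unitary of any order at least $p$ to a Haar unitary of order $p$. Inverses involving a Haar unitary, here and below, exist almost surely by invariance under scalar phases.

**Lemma 2.2.** *If $U$ is Haar distributed, $\psi$ is a fixed unit vector and $0<\delta<1$, then*

$$\mathbb E\|S((1-\delta)U)\psi-S(U)\psi\|^2\le\delta d.$$

*Proof.* The rational function $S(\zeta U)=\sum_{j\ge1}\zeta^jB_j$ is bounded on the unit disc, and $B_j=E^*U(QU)^{j-1}E$. Put $a_j=\|(QU)^jE\|_F^2$, so that $\|B_j\|_F^2=a_{j-1}-a_j$. Since $EE^*=I-(QU)(QU)^*$, telescoping gives $\sum_{j\ge0}a_j\le pd$. Phase invariance and Parseval's identity now give

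$$\mathbb E\|S((1-\delta)U)-S(U)\|_F^2=\mathbb E\sum_j(1-(1-\delta)^j)^2\|B_j\|_F^2\le\delta\,\mathbb E\sum_jj\|B_j\|_F^2\le\delta pd.$$

The law of the difference is invariant under unitary conjugation, so we may divide by $p$. □

For a contraction $A$ on $\mathbb C^p$, put $\Delta_A=(I-A^*A)^{1/2}$. Let $\mathcal P_A$ be the law of

$$A+\Delta_{A^*}\Omega(I+A^*\Omega)^{-1}\Delta_A, \tag{2.3}$$

where $\Omega$ is a Haar unitary of order $p$. Substitution in (2.3) shows that, for unitary $G$ and $T$,

$$S\sim\mathcal P_A\quad\Longrightarrow\quad GST\sim\mathcal P_{GAT}\ \text{ and }\ S^*\sim\mathcal P_{A^*}. \tag{2.4}$$

**Lemma 2.3.** *Let $V,W$ have the same number, at most $p$, of orthonormal columns in $\mathbb C^{pd}$. Assume that $I-V^*QW$ is invertible. If $U$ is a Haar unitary conditioned on $UV=W$, then $S(U)\sim\mathcal P_A$, where*

$$A=S(WV^*)=E^*W(I-V^*QW)^{-1}V^*E. \tag{2.5}$$

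*Proof.* Write $U=WV^*+W'\Omega'V'^*$, where $V',W'$ complete $V,W$ to orthonormal bases and $\Omega'$ is Haar. Given $(\psi,\omega)$, solve

$$x=E\psi+Qy,\qquad y=WV^*x+W'\omega,$$

and put $\xi=V'^*x$. Then $\|x\|^2=\|\psi\|^2+\|Qy\|^2$ and $\|y\|^2=\|x\|^2-\|\xi\|^2+\|\omega\|^2$. So the map $(\psi,\omega)\mapsto(E^*y,\xi)$ is unitary, and its leading block is $A$. Imposing $\omega=\Omega'\xi$ gives $E^*y=S(U)\psi$.

Two unitary matrices of the same order with the same leading block differ by factors $\mathrm{diag}(I,\cdot)$ on both sides. Indeed, a left factor makes their first $p$ columns equal, and a right factor then matches the others. These factors can be absorbed into $\Omega'$. We may therefore assume that the map is

$$\begin{pmatrix}A&\Delta_{A^*}&0\\ \Delta_A&-A^*&0\\0&0&I\end{pmatrix}.$$

The last row reads $\xi_2=\omega_2$. Eliminating it gives $\omega_1=\Omega\xi_1$, where $\Omega=S(\Omega')$ is Haar. The second row gives $\xi_1=(I+A^*\Omega)^{-1}\Delta_A\psi$, and the first gives (2.3). □

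## 3 Parametric Krylov subspaces and the upper bounds

Both algorithms first construct a subspace $\mathcal V$ and set

$$\mathcal S=\mathrm{span}\{e_1,\dots,e_m\}+P_1\mathcal V+\cdots+P_m\mathcal V.$$

They apply $M$ to a basis of $\mathcal S$, which is invariant under $J$ and every $D(t)$. They then solve the projected problem

$$\min\{\|H(t)v+q\|:\ t\in[0,1]^m,\ v\in\mathcal S\cap\mathcal C(t),\ \|v\|\le4\}, \tag{3.1}$$

which has a compact feasible set and needs no further products. If the minimum is at most $\epsilon$, they return $D(t)v$, an $\epsilon$-solution by Lemma 2.1. Otherwise they report failure. In particular, they always report failure when $\mathrm{dist}(q,\mathcal R(\mathbb K,M))>\epsilon$.

In this section $0<\epsilon\le1/2$, and $(t^\star,v^\star)$ represents a solution of norm at most one of an admissible instance. Put

$$H=H(t^\star),\qquad h=(I-P)v^\star,\qquad a_i=\|P_iv^\star\|.$$

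**Lemma 3.1.** *The minimum in (3.1) is at most $\epsilon$ if some $w\in P\mathcal V$ satisfies*

$$\|H(h+w)+q\|+2\sum_i\big|\|P_iw\|-a_i\big|\le\epsilon.$$

*Proof.* Take $v=h+w+\sum_i(\|P_iw\|-a_i)e_i\in\mathcal S$. In each block, the head minus the norm of the tail is the same for $v$ as for $v^\star$. Hence $v\in\mathcal C(t^\star)$. Also $\|v\|\le3+\epsilon$ and $\|Hv+q\|\le\epsilon$. □

### 3.1 The regular case

**Theorem 3.1.** *Given $\kappa\ge1$, a deterministic algorithm finds an $\epsilon$-solution of every $\kappa$-regular instance with $O((\kappa\log(1/\epsilon))^{m+1})$ products.*

*Proof.* Let $\mathcal V$ be spanned by the coefficients of the vector polynomials

$$t\mapsto(H(t)^\top H(t))^jH(t)^\top q,\qquad0\le j\le k.$$

Each has $O(k^m)$ coefficients. Since $H(t)$ is affine in $t$, passing from $j$ to $j+1$ takes $O(1)$ products per coefficient. The total is $O(k^{m+1})$.

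Let $\eta=\epsilon/(12m)$. Chebyshev approximation gives a polynomial $f$ of degree $k=O(\kappa\log(1/\epsilon))$ with $|1-\lambda f(\lambda)|\le\eta$ on $[\kappa^{-2},4]$. Then $\tilde v=-f(H^\top H)H^\top q$ lies in $\mathcal V$, and $\|\tilde v-v^\star\|\le3\eta$. Apply Lemma 3.1 to $w=P\tilde v$. □

### 3.2 The general case

When $H$ is nearly singular, we must find a near-solution of a linear system that also satisfies $m$ norm equations. This problem is nonconvex. We handle it by choosing approximate solutions of its Lagrangian inequalities continuously in the multipliers.

**Theorem 3.2.** *A randomized algorithm finds an $\epsilon$-solution of every admissible instance, with probability at least $0.98$, using $O((\epsilon^{-1}\log(n/\epsilon))^{2m})$ products.*

*Proof.* For $\nu\in\mathbb R^{m-1}$ let

$$F(t,\nu)=PH(t)^\top H(t)P+\sum_{i<m}\nu_iP_i.$$

Draw independent standard Gaussian vectors $g_0,\dots,g_m$ in $P\mathbb R^n$. Let $\mathcal V$ be spanned by the coefficients of $F(t,\nu)^js(t)$, $0\le j\le k$, where $s(t)$ runs over

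$$g_0,\dots,g_m,\qquad PH(t)^\top q,\qquad PH(t)^\top H(t)e_i\quad(1\le i\le m).$$

There are $2m-1$ variables, so this takes $O(k^{2m})$ products. Put $\eta=\epsilon/(21m)$. We show that $k=O(\eta^{-1}\log(n/\eta))$ suffices.

*Step 1: the Lagrangian.* Let $g=Hh+q=-HPv^\star$. For $u=(\tau,w)\in\mathbb R\times P\mathbb R^n$ and $\mu\in[-1,1]^m$, define the symmetric matrix $B_\mu$ by

$$u^\top B_\mu u=\|Hw+\tau g\|^2+\sum_i\mu_i\phi_i(u),\qquad \phi_i(u)=\|P_iw\|^2-a_i^2\tau^2.$$

Then $\|B_\mu\|\le50$. The unit vector $u^\star$ in the direction $(1,Pv^\star)$ satisfies $u^{\star\top}B_\mu u^\star=0$ for all $\mu$.

For the analysis, extend each $g_j$ by an independent standard Gaussian first coordinate, and let $G$ have these $m+1$ columns. The second component of $B_\mu u$ is

$$(F(t^\star,\nu)+\mu_mI)w+\tau PH^\top g,\qquad \nu_i=\mu_i-\mu_m.$$

Hence the columns of $f(B_\mu)G$ lie in $\mathbb R\times\mathcal V$ for every polynomial $f$ of degree at most $k$.

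*Step 2: a uniform overlap.* Let $y_\mu$ be the normalization of $(\eta^2I-B_\mu)_+u^\star$, where $(\cdot)_+$ is the positive part. Before normalization, its inner product with $u^\star$ is at least $\eta^2$. The positive part is nonexpansive in the Frobenius norm, so $\mu\mapsto y_\mu$ is $O(\sqrt n/\eta^2)$-Lipschitz.

With probability at least $0.99$, we have $\|G\|\le\Gamma:=10\sqrt{(m+1)n}$. On that event, a grid of $O((n/(\eta^2\gamma))^m)$ values of $\mu$ determines $\|G^\top y_\mu\|$ to within $\gamma$. At each grid point,

$$\Pr(\|G^\top y_\mu\|\le2\gamma)\le(2\gamma)^{m+1}.$$

Take $\gamma=c(\eta^2/n)^m$ with $c$ small. Then, with probability at least $0.98$,

$$\|G\|\le\Gamma\quad\text{and}\quad\|G^\top y_\mu\|\ge\gamma\ \text{ for all }\mu\in[-1,1]^m. \tag{3.2}$$

*Step 3: a continuous selection.* Assume (3.2). A shifted Chebyshev polynomial $f$ of degree $k=O(\eta^{-1}\log(n/\eta))$ satisfies

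$$|f|\le1\ \text{ on }[2\eta^2,50],\qquad f\ge10\Gamma^2/(\gamma^2\eta)\ \text{ on }(-\infty,\eta^2].$$

The vector $y_\mu$ lies in the spectral subspace of $B_\mu$ for $(-\infty,\eta^2]$, and $y_\mu^\top GG^\top y_\mu\ge\gamma^2$. So $f(B_\mu)GG^\top y_\mu$ has norm at least $10\Gamma^2/\eta$. Its spectral component for $[2\eta^2,50]$ has norm at most $\Gamma^2$. Its normalization $u_\mu\in\mathbb R\times\mathcal V$ is therefore continuous in $\mu$ and satisfies $u_\mu^\top B_\mu u_\mu\le3\eta^2$.

*Step 4: a fixed point.* By Brouwer's theorem, the map $\mu\mapsto\mathrm{Proj}_{[-1,1]^m}(\mu+\phi(u_\mu))$ has a fixed point. There $\mu_i\phi_i(u_\mu)=|\phi_i(u_\mu)|$ for all $i$. Writing $u_\mu=(\tau,w)$, we obtain

$$\|Hw+\tau g\|^2+\sum_i\big|\|P_iw\|^2-a_i^2\tau^2\big|\le3\eta^2.$$

Since $\sum_i\phi_i(u_\mu)\ge1-10\tau^2$, we have $\tau^2\ge1/16$. Thus $w'=w/\tau$ satisfies $\|Hw'+g\|\le7\eta$ and $|\|P_iw'\|-a_i|\le7\eta$. Lemma 3.1 finishes the proof. □

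**Remark 3.1.** For $m=1$, fixing $t$ and the head of $v$ turns (3.1) into a least squares problem on a sphere or a ball in a subspace of dimension $O(k^2)$. A grid on these two scalars loses only a constant factor in accuracy.

## 4 The lower bound and the range $\mathcal R(\mathbb K,M)$

We first construct a testing problem with about $d^m$ possible keys, in which trying one key costs about $d$ products. We prove that linear combinations of trials do not help. We then encode the key in the parameter $t$ of (2.1). Throughout, $o(1)$ refers to $d\to\infty$ with $m$ fixed.

### 4.1 A hidden key problem

Put

$$\Lambda=d^{m+1},\qquad p=\Lambda^{40},\qquad r=12\lceil\log_2p\rceil.$$

Split the coordinates of $\mathbb C^p$ into $d^m$ equal groups, with projections $\Pi_\alpha$ indexed by $\alpha\in\{1,\dots,d\}^m$. Let $U_1,\dots,U_r$ be independent Haar unitaries of order $pd$, and define

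$$T(\theta)=\sum_\alpha e^{\mathrm i\alpha\cdot\theta}\Pi_\alpha,\qquad\Psi(\theta)=S(U_r)T(\theta)\cdots S(U_1)T(\theta).$$

Fix a unit vector $b\in\mathbb C^p$. A second unit vector $z$ is drawn in one of two ways.

- **Null law.** The vector $z$ is uniform and independent of the $U_j$.
- **Planted law.** An independent key $\theta^\star$ is uniform in $[0,2\pi]^m$. Then $z$ has density $\varrho(\mathrm{Re}\langle z,\Psi(\theta^\star)b\rangle)$ with respect to the uniform measure, where $\varrho(s)$ is proportional to $e^{100ps}$.

The volumetric covering bound shows that a cap $\{z:\mathrm{Re}\langle z,\psi\rangle\ge0.95\}$ has measure at least $(1+2\sqrt{10})^{-2p}\ge e^{-4p}$. Under the planted law we therefore have

$$\Pr\big(\mathrm{Re}\langle z,\Psi(\theta^\star)b\rangle\le0.9\big)\le e^{-p}. \tag{4.1}$$

Consider a deterministic algorithm that is given $z$ and makes $N\ge1$ queries. Each query is a product with some $U_j$ (*forward*) or some $U_j^*$ (*backward*). The *transcript* consists of $z$ and the responses.

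What the algorithm has learned about $U_j$ has the form $U_jV_j=W_j$, with orthonormal columns in $V_j$ and $W_j$. We may assume that each forward query is a unit vector orthogonal to the current $V_j$, and each backward query a unit vector orthogonal to the current $W_j$.

Under the null law, Haar invariance gives two facts by induction on the queries. Given the past, each response is uniform on the unit sphere of a subspace of codimension less than $N$. Given the transcript, the $U_j$ are independent Haar unitaries conditioned on $U_jV_j=W_j$.

**Lemma 4.1.** *Let $N\le10^{-8}\Lambda$. Under the null law, the transcript has the following property with probability $1-o(1)$. The contractions $A_j=S(W_jV_j^*)$ are defined, and for a set of keys $\theta$ of probability at least $0.98$,*

$$\|A_{j+r/4}T(\theta)\cdots A_{j+1}T(\theta)\|\le1/p\qquad\text{for }j=0,\ r/4,\ r/2,\ 3r/4. \tag{4.2}$$

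*Proof.* *Step 1: near orthogonality.* Let $g_l$ and $f_l$ be the $l$th query and response, and put $\eta=p^{-1/4}=\Lambda^{-10}$. If $y$ is determined before $f_l$ and $\|y\|\le1$, then $\mathbb E|\langle y,f_l\rangle|^2\le1/p$. Also, $\|\Pi_\alpha E^*f_l\|^2$ has conditional mean $1/\Lambda+O(N/p)$ and conditional variance at most $1/p$.

By Chebyshev's inequality, the following hold outside an event of probability $O(\Lambda^3/\sqrt p)$:

$$|\langle g_{l'},Qf_l\rangle|\le\eta\quad(l'\le l),\qquad|\langle f_{l'},Qf_l\rangle|\le\eta\quad(l'<l), \tag{4.3}$$

and every entry of every $\Phi^*\Pi_\alpha\Phi-I/\Lambda$ has modulus at most $\eta$, where $\Phi=[E^*f_1,\dots,E^*f_N]$.

Assume these bounds. Then $\|\Pi_\alpha\Phi\|^2\le2/\Lambda$ and $I/(2d)\preceq\Phi^*\Phi\preceq2I/d$. The orthogonal projection $\Pi$ onto the range of $\Phi$ thus satisfies $\|\Pi_\alpha\Pi\Pi_\alpha\|\le4d^{-m}$. With $T=T(\theta)$, this gives

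$$\mathbb E_\theta\,T\Pi T^*=\mathbb E_\theta\,T^*\Pi T=\sum_\alpha\Pi_\alpha\Pi\Pi_\alpha\preceq4d^{-m}I. \tag{4.4}$$

*Step 2: one matrix.* Fix $j$ and drop it from the notation. We claim that

$$\|A\|_F\le5\sqrt{N/d},\qquad\|(I-\Pi)A(I-\Pi)\|\le2\Lambda^{-8}. \tag{4.5}$$

Order the columns of $V,W$ with the backward queries first, in reverse chronological order, and then the forward queries, in chronological order. By (4.3), every entry of $G=V^*QW$ on or above the diagonal has modulus at most $\eta$.

So $G$ is within $\Lambda\eta$ of a strictly lower triangular matrix $G_0$, and $\|G_0\|\le1+\Lambda\eta$. The finite Neumann series gives $\|(I-G_0)^{-1}\|\le2\Lambda$. Hence $\|(I-G)^{-1}\|\le4\Lambda$, and $A$ is defined.

Let $X=(I-G)^{-1}V^*E$. For a unit vector $\psi$, the vector $a=X\psi$ satisfies $a=V^*(E\psi+QWa)$ and $\|a\|\le4\Lambda$. In the first $l$ equations, the terms involving $a_l,a_{l+1},\dots$ have total norm at most $4\Lambda^2\eta$. Since $E\psi$ is orthogonal to the range of $Q$,

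$$\|a_{\le l}\|\le(1+\|a_{<l}\|^2)^{1/2}+4\Lambda^2\eta.$$

Squaring gives $|a_l|^2\le2$. So every row of $X$ has norm at most $\sqrt2$.

Use subscripts $\mathrm b$ and $\mathrm f$ for the backward and forward indices. Apply the same argument to the backward columns alone, exchanging $V,W$ and reversing the order. It shows that every column of $Y=E^*W_{\rm b}(I-G_{\rm bb})^{-1}$ has norm at most $\sqrt2$. Now $(I-G_{\rm bb})X_{\rm b}=V_{\rm b}^*E+G_{\rm bf}X_{\rm f}$, so (2.5) becomes

$$A=(E^*W_{\rm f})X_{\rm f}+Y(E^*V_{\rm b})^*+YG_{\rm bf}X_{\rm f}.$$

Both $E^*W_{\rm f}$ and $E^*V_{\rm b}$ consist of columns of $\Phi$. Hence each of the first two terms has Frobenius norm at most $2\sqrt{N/d}$, and vanishes when multiplied by $I-\Pi$ on both sides. The last term has Frobenius norm at most $2\Lambda^2\eta$. This proves (4.5).

*Step 3: three consecutive matrices.* Write

$$A_j=\Pi A_j+(I-\Pi)A_j\Pi+(I-\Pi)A_j(I-\Pi).$$

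Then

$$\|A_{j+1}TA_jTA_{j-1}T\|\le\|A_{j+1}T\Pi\|_F+\|\Pi TA_{j-1}\|_F+2\Lambda^{-8}.$$

By (4.4) and (4.5), the expectation over $\theta$ is at most $20\sqrt{N/\Lambda}+2\Lambda^{-8}\le0.0025$.

Each product in (4.2) consists of $\lceil\log_2p\rceil$ such triples. By Markov's inequality, the arithmetic mean of their norms is at most $1/2$ with probability at least $0.995$. In that case the product of their norms is at most $1/p$, by the arithmetic–geometric mean inequality. A union bound over the four products completes the proof. □

The next lemma shows that (4.2) makes the unknown part of each half of $\Psi(\theta)$ randomize its input. Put $\gamma=\Lambda^2/\sqrt p$.

**Lemma 4.2.** *Let $B_1,\dots,B_{r/2}$ be contractions on $\mathbb C^p$. Suppose that the ranges of all $B_j$ and $B_j^*$ lie in a subspace $\mathcal F$ of dimension at most $\Lambda$, and that*

$$\|B_{r/4}\cdots B_1\|\le1/p,\qquad\|B_{r/2}\cdots B_{r/4+1}\|\le1/p.$$

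*Let $S_j\sim\mathcal P_{B_j}$ be independent, and let $\psi_0$ be a fixed unit vector. Then $\psi=S_{r/2}\cdots S_1\psi_0$ can be coupled with a uniform unit vector $\psi^\circ$ so that, with probability $1-o(1)$,*

$$\|\Pi_{\mathcal F}\psi^\circ\|=O(r\gamma),\quad\|\Pi_{\mathcal F}(\psi-\psi^\circ)\|=O(r\gamma^2),\quad\|(I-\Pi_{\mathcal F})(\psi-\psi^\circ)\|=O(r^2\gamma^3).$$

*Here $\Pi_{\mathcal F}$ is the orthogonal projection onto $\mathcal F$, and the estimates are uniform in the data.*

*Proof.* Let $\psi_j=S_j\psi_{j-1}$ and $\xi_j=\Pi_{\mathcal F}\psi_j$. Represent $S_j$ by (2.3) with a Haar matrix $\Omega_j$. Put $y_j=\Delta_{B_j}\psi_{j-1}$, whose norm is $\sigma_j=(1-\|B_j\xi_{j-1}\|^2)^{1/2}$. We can write $\Omega_jy_j=\sigma_jg_j/\|g_j\|$, with independent centered complex Gaussian vectors $g_j$ of covariance $I/p$.

By Markov's and Chebyshev's inequalities, with probability $1-O(r/\Lambda^2)$ all the quantities

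$$\|\Pi_{\mathcal F}g_j\|,\qquad\big|\|g_j\|-1\big|,\qquad\|\Pi_{\mathcal F}\Omega_j\Pi_{\mathcal F}\|$$

are at most $\gamma$. The estimates below are on this event.

Write $(I+B_j^*\Omega_j)^{-1}y_j=y_j+\zeta_j$. Then $\zeta_j=-B_j^*\Pi_{\mathcal F}\Omega_j(y_j+\zeta_j)\in\mathcal F$. So $\|\zeta_j\|=O(\gamma)$ and $\|\Pi_{\mathcal F}\Omega_j\zeta_j\|=O(\gamma^2)$. Since $\Pi_{\mathcal F}$ commutes with $\Delta_{B_j^*}$, we obtain

$$\xi_j=B_j\xi_{j-1}+\sigma_j\Delta_{B_j^*}\Pi_{\mathcal F}g_j+O(\gamma^2).$$

The first product bound gives $\|\xi_j\|=O(r\gamma)$ for $j\ge r/4$. Hence $\sigma_j=1-O(r^2\gamma^2)$ for $j>r/4$. The second product bound then gives $\xi_{r/2}=\xi^\circ+O(r\gamma^2)$, where

$$\xi^\circ=B_{r/2}\cdots B_{r/4+1}\Pi_{\mathcal F}g_{r/4}+\sum_{j=r/4+1}^{r/2}B_{r/2}\cdots B_{j+1}\Delta_{B_j^*}\Pi_{\mathcal F}g_j.$$

The covariances in this sum telescope. Thus $\xi^\circ$ is exactly a centered complex Gaussian vector with covariance $\Pi_{\mathcal F}/p$.

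By (2.4), the law of $\psi$ is invariant under unitaries fixing $\mathcal F$ pointwise. Take an independent Gaussian vector $g'$ with covariance $(I-\Pi_{\mathcal F})/p$. The two vectors

$$\xi_{r/2}+(1-\|\xi_{r/2}\|^2)^{1/2}\frac{g'}{\|g'\|},\qquad\frac{\xi^\circ+g'}{\|\xi^\circ+g'\|}$$

then have the laws of $\psi$ and $\psi^\circ$. With probability $1-o(1)$, the last denominator is $1+O(\gamma)$, which gives the first two estimates. The components in $\mathcal F^\perp$ point in the same direction, and their squared norms differ by $O(r^2\gamma^3)$. This gives the third. □

**Proposition 4.1.** *For large $d$, the acceptance probabilities under the null and planted laws of any randomized algorithm making at most $10^{-8}d^{m+1}$ queries differ by at most $0.1$.*

*Proof.* Fix the random choices of the algorithm. The planted law of the transcript has density

$$\mathcal L=\mathbb E_\theta\,\mathbb E_{\rm null}\big[\varrho(\mathrm{Re}\langle z,\Psi(\theta)b\rangle)\mid\text{transcript}\big]$$

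with respect to its null law. The total variation distance is $\mathbb E_{\rm null}(1-\mathcal L)_+$, so a lower bound on $\mathcal L$ suffices.

Fix a transcript and a key satisfying (4.2). By Lemma 2.3 and (2.4), the matrices $S_j=S(U_j)T(\theta)$ are conditionally independent, with laws $\mathcal P_{A_jT(\theta)}$. The ranges of all $A_jT(\theta)$ and their adjoints span a subspace $\mathcal F$ of dimension at most $2N\le\Lambda$. Now $\langle z,\Psi(\theta)b\rangle=\langle\chi,\psi\rangle$, where

$$\psi=S_{r/2}\cdots S_1b,\qquad\chi=S_{r/2+1}^*\cdots S_r^*z.$$

Apply Lemma 4.2 independently to these two vectors, with success events $\mathcal E$ and $\mathcal E'$. On $\mathcal E\cap\mathcal E'$, splitting the inner product along $\mathcal F\oplus\mathcal F^\perp$ gives

$$|\langle\chi,\psi\rangle-\langle\chi^\circ,\psi^\circ\rangle|=O(r^2\gamma^3)=o(1/p).$$

So the two values of $\varrho$ agree up to a factor $1+o(1)$.

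The variable $\varrho^\circ=\varrho(\mathrm{Re}\langle\chi^\circ,\psi^\circ\rangle)$ has mean one when either vector is fixed and the other is averaged. By independence of the two couplings,

$$\mathbb E[\varrho^\circ\mathbf 1_{\mathcal E\cap\mathcal E'}]\ge1-\Pr(\mathcal E^c)-\Pr(\mathcal E'^c)=1-o(1).$$

By Lemma 4.1, $\mathcal L\ge0.98-o(1)$ with null probability $1-o(1)$. The distance is therefore at most $0.02+o(1)$. □

### 4.2 Encoding the key in $m$ cones

Put

$$\delta=(10^8r^2d)^{-1},\qquad\rho=1-\delta,\qquad L=2000rmd,\qquad\ell=\lceil10\log(1/\delta)\rceil.$$

We use the variables $w_i=1-t_i\in[0,1]$. Every tail coordinate of an SOCLCP is affected by some $w_i$, but the matrices $S(U_j)$ should not depend on the key. We approximately cancel this dependence with the polynomials

$$\varphi_0(s)=1-s^\ell,\qquad\varphi_1(s)=\frac{1-s^\ell}{1+2^{-\ell}}\sum_{j=0}^\ell\frac{(\mathrm is)^j}{j!}.$$

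Both have modulus at most one on $[0,1]$. On $[0,3/4]$ they are within $3(3/4)^\ell=o(\delta)$ of $1$ and $e^{\mathrm is}$, respectively. Both vanish at $1$, and the moduli of their coefficients sum to less than $6$. Each can therefore be written as

$$\sum_{l=1}^{2\ell}\gamma_l(1-s)s^{l-1},\qquad|\gamma_l|\le6. \tag{4.6}$$

**The network.** Each node has a type in $\{0,\dots,m\}$, a complex *value*, and a *feed* that is an affine function of the values. In a *chain*, the feed of every node after the first is the value of its predecessor.

There are $r$ rounds. Round $j$ receives an input $\psi\in\mathbb C^p$ and is built as follows.

- Each coordinate of $\psi$ in group $\alpha$ feeds its own chain, consisting of $16\alpha_i$ nodes of type $i$ for $i=1,\dots,m$. Let $\psi'\in\mathbb C^p$ collect the last values of these chains.
- There are $pd$ nodes of type $0$, with values $X_j$ and feeds $E\psi'+QU_jX_j$.
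- The output is $E^*U_jX_j$.

The input of the first round is $\sqrt\delta\,b$, and each later input is the preceding output. Let $\psi_{\rm out}$ be the last output. For each $i$, the scalar $m^{-1/2}\langle z,\psi_{\rm out}\rangle$ feeds a chain of $L$ nodes of type $i$ followed by $1/\delta$ nodes of type $0$.

Let $X$ collect all values. Let $\lambda_i(X)$ be $\sqrt\delta$ times the sum of the last $1/\delta$ values in the $i$th final chain. The functional $\lambda_i$ has norm one. The vector of feeds is $\mathcal UX+\beta$, where $\mathcal U$ is a contraction, $\|\beta\|^2=\delta$, and $\beta$ is orthogonal to the range of $\mathcal U$.

Let $\Theta(w)$ be diagonal, with entry $\varphi_0(w_1)$ at nodes of type $0$ and $\varphi_1(w_i)$ at nodes of type $i\ge1$. The equations

$$X=\Theta(w)Z,\qquad Z=\rho(\mathcal UX+\beta) \tag{4.7}$$

have a unique solution $X(w),Z(w)$, since $\|(I-\rho\Theta(w)\mathcal U)^{-1}\|\le1/\delta$. From $\|Z\|^2\le\rho^2(\|Z\|^2+\delta)$ we get $\|X(w)\|\le\|Z(w)\|\le1$.

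For $w\in[0,3/4]^m$, replacing $\varphi_0,\varphi_1$ by $1,e^{\mathrm is}$ changes $X(w)$ by $o(1)$. Following the chains then gives, uniformly in such $w$,

$$\lambda_i(X(w))=a\,e^{\mathrm iLw_i}\langle z,\Psi_\rho(16w)b\rangle+o(1). \tag{4.8}$$

Here $a=m^{-1/2}\rho^{L+1}(1-\rho^{1/\delta})$, which is at least $1/(2\sqrt m)$ for large $d$. The matrix $\Psi_\rho$ is obtained from $\Psi$ by replacing $U_j$ by $\rho U_j$, and $e^{\mathrm i\alpha\cdot\theta}$ by $\rho^{16\sum_i\alpha_i}e^{\mathrm i\alpha\cdot\theta}$.

**The SOCLCP.** The tail variables are $u_1,\dots,u_{2\ell}$. Each $u_l$ has one complex coordinate per node, regarded as two real coordinates. Nodes of type $i\ge1$ belong to cone $i$, and nodes of type $0$ belong to cone $1$.

Let $\Gamma_l$ be the diagonal matrix of the coefficients $\gamma_l$ from (4.6), and put

$$X=\sum_l\Gamma_lu_l,\qquad Z=\rho(\mathcal UX+\beta).$$

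Define $M$ and $q$ by

$$(Mx+q)_{\text{tail }l}=u_1+\cdots+u_l-Z,\qquad e_i^\top(Mx+q)=10\sqrt m\,\mathrm{Re}\,\lambda_i(X)-1. \tag{4.9}$$

Then $\|M\|=O(\ell)$, $\|q\|=O(1)$, and $n\le d^C$. The vector $q$ is not random. Given $z$, a product with $M$ or $M^\top$ takes $r$ products with the $U_j$ or $U_j^*$.

**Lemma 4.3.** *Let $t_i=1-w_i\in[0,1]$, $x=D(t)v$ and $H(t)v+q=e$. Then*

$$\|X-X(w)\|\le C\sqrt\ell\,\|e\|/\delta.$$

*If $w\in[1/4,3/4]^m$, then also $\|H(t)^{-1}\|\le C\sqrt\ell/\delta$.*

*Proof.* Let $\mathbf w$ be the diagonal matrix with entry $w_i$ at the nodes belonging to cone $i$. Write $v_l$ and $e^{(l)}$ for the tail parts of $v$ and $e$. The tail equations are

$$u_l=(I-\mathbf w)v_l,\qquad v_l=Z-\sum_{l'<l}u_{l'}+e^{(l)}.$$

By induction,

$$v_l=\mathbf w^{l-1}Z+e^{(l)}-(I-\mathbf w)\sum_{l'<l}\mathbf w^{l-1-l'}e^{(l')}. \tag{4.10}$$

By Young's inequality, the error terms in (4.10) have total norm at most $2\|e\|$. Thus (4.6) gives $X=\Theta(w)Z+O(\sqrt\ell\|e\|)$. Comparing with (4.7) proves the first claim.

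For the second, repeat the calculation with $q=0$, so that $\beta=0$ and $H(t)v=e$. Then $\|X\|$ and $\|Z\|$ are $O(\sqrt\ell\|e\|/\delta)$. The same bound holds for the tails of $v$, by (4.10) and $w_i\le3/4$. It holds for the heads by (4.9) and $w_i\ge1/4$. □

**Lemma 4.4.** *For large $d$, the following statements hold.*

1. *Under the null law, $\mathrm{dist}(q,\mathcal R(\mathbb K,M))\ge c\delta/\sqrt\ell$ with probability $1-o(1)$.*
2. *Under the planted law, with probability at least $0.98$, there is a solution $x$ with $\|x\|\le2$ and a representation (2.1) with $t\in[1/4,3/4]^m$.*

*Proof.* (1). For fixed $w$ we have $\lambda_1(X(w))=\langle z,y(w)\rangle$, where $y(w)$ does not depend on $z$. Since $|\lambda_1(X(w))|\le1$ for every unit $z$, we have $\|y(w)\|\le1$. Hence $\mathbb E|\lambda_1(X(w))|^2\le1/p$.

The map $w\mapsto X(w)$ is $O(\ell/\delta)$-Lipschitz. A grid with $O((\ell/\delta)^m)=o(p)$ points shows that, with probability $1-o(1)$,

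$$\sup_{w\in[0,1]^m}|\lambda_1(X(w))|\le1/(40\sqrt m).$$

Suppose that $x\in\mathrm{SOL}(M,\mathbb K,q')$ with $\|q'-q\|\le c\delta/\sqrt\ell$ and $c$ small. Lemmas 2.1 and 4.3 give $|\lambda_1(X)|\le1/(20\sqrt m)$. Then (4.9) gives $e_1^\top(Mx+q')<0$, which contradicts $Mx+q'\in\mathbb K$.

(2). Compare $\Psi_\rho$ with $\Psi$ one round at a time. The input of the $j$th undamped round is a unit vector independent of $U_j$, and all factors are contractions. By Lemma 2.2,

$$\mathbb E\|\Psi_\rho(\theta^\star)b-\Psi(\theta^\star)b\|\le r(\sqrt{\delta d}+16md\delta)=10^{-4}+o(1).$$

Together with (4.1), this shows that $\mathrm{Re}\langle z,\Psi_\rho(\theta^\star)b\rangle\ge0.8$ with probability at least $0.98$. Assume this inequality.

Choose $w^\star\in[0.3,0.7]^m$ with $16w^\star\equiv\theta^\star\pmod{2\pi}$. Within $2\pi/L$ of each $w_i^\star$, choose $w_i^+$ and $w_i^-$ with $e^{\mathrm iLw_i^\pm}=\pm1$. These points span a box $\mathcal B\subset[1/4,3/4]^m$.

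The map $w\mapsto\Psi_\rho(16w)$ is $16rmd$-Lipschitz for the maximum norm, so $\mathrm{Re}\langle z,\Psi_\rho(16w)b\rangle\ge0.7$ on $\mathcal B$. By (4.8),

$$\pm10\sqrt m\,\mathrm{Re}\,\lambda_i(X(w))\ge3\quad\text{on the face }w_i=w_i^\pm. \tag{4.11}$$

For $w\in\mathcal B$, define $v(w)$ by taking the tails $v_l=\mathbf w^{l-1}Z(w)$ and letting each head equal the norm of its tail. Then $v(w)\in\mathcal C(t)$ and $\|Pv(w)\|\le2$. By (4.6) and (4.7), the tail equations of (2.1) hold, with $X=X(w)$. The head equations are

$$10\sqrt m\,\mathrm{Re}\,\lambda_i(X(w))-1-w_i\|P_iv(w)\|=0,\qquad i=1,\dots,m.$$

By (4.11), the $i$th left-hand side is nonnegative on the face $w_i=w_i^+$ and negative on the opposite face. The Poincaré–Miranda theorem, which says that a continuous map with these face signs has a zero, gives a solution in $\mathcal B$. Finally, $u_l=(I-\mathbf w)\mathbf w^{l-1}Z(w)$ gives $\sum_l\|u_l\|^2\le1$, so $\|x\|\le\sqrt2$. □

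We can now prove the main result.

**Theorem 4.1.** *For every $m\ge1$ there are $c,C>0$ with the following property. Let $0<\epsilon<c$ and $n_1,\dots,n_m\ge\epsilon^{-C}$. A randomized algorithm that performs either task below with probability at least $2/3$ makes, in the worst case, at least*

$$\frac{c\,\epsilon^{-(m+1)}}{\log^{4(m+1)}(1/\epsilon)}$$

*products with $M$ and $M^\top$:*

1. *finding an $\epsilon$-solution of a $(1/\epsilon)$-regular instance;*
2. *distinguishing $(1/\epsilon)$-regular instances from instances with $\|M\|\le1$, $\|q\|\le1$ and $\mathrm{dist}(q,\mathcal R(\mathbb K,M))>\epsilon$.*

*Proof.* Take $d=\lfloor c'\epsilon^{-1}\log^{-7/2}(1/\epsilon)\rfloor$ with $c'$ small. Pad the instance (4.9) to the prescribed dimensions by tail coordinates on which $M=I$ and $q=0$. On these coordinates $H(t)=I$, so Lemmas 4.3 and 4.4 remain valid.

Choose a deterministic $\sigma=O(\ell)$ with $\sigma\ge\max\{1,\|M\|,\|q\|\}$, and put $\hat M=M/\sigma$ and $\hat q=q/(2\sigma)$. The range is a cone and is unchanged by positive scaling of $M$. Under the null law, with probability $1-o(1)$,

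$$\mathrm{dist}(\hat q,\mathcal R(\mathbb K,\hat M))\ge c\delta\ell^{-3/2}\ge\frac{c}{d\log^{7/2}d}>\epsilon.$$

Under the planted law, with probability at least $0.98$, the solution $x$ of Lemma 4.4 gives the solution $x/2$ of the scaled instance, of norm at most one. Its parameter is $\hat t_i=(1+w_i/(\sigma t_i))^{-1}\ge t_i$, and its pencil is

$$\hat H(\hat t)=\sigma^{-1}H(t)D(t)^{-1}D(\hat t).$$

By Lemma 4.3, $\|\hat H(\hat t)^{-1}\|\le C\ell^{3/2}/\delta\le1/\epsilon$. So the scaled instance is $(1/\epsilon)$-regular.

Suppose that an algorithm performs either task with $N$ products. For the first task, stop it after $N$ products and accept if its output is an $\epsilon$-solution, which takes one more product to check. In both cases we obtain a test with acceptance probability at least $0.98\cdot2/3$ under the planted law and at most $1/3+o(1)$ under the null law.

This test makes at most $r(N+1)$ queries to the $U_j$ and $U_j^*$. Proposition 4.1 gives $r(N+1)>10^{-8}d^{m+1}$. Since $r=O(\log d)$ and $\tfrac72(m+1)+1\le4(m+1)$, the bound follows. □

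Table 1 collects the results. It applies both to solving (1.1) and to the approximate range test.

**Table 1.** Exponent of $1/\epsilon$ in the number of products, for admissible instances and up to factors polylogarithmic in $n/\epsilon$. The lower bounds assume $n_i\ge\epsilon^{-C}$.

| Instances | Lower bound | Upper bound |
|---|---|---|
| One cone, arbitrary $M$ | $2$ | $2$ |
| $m$ cones, $(1/\epsilon)$-regular | $m+1$ | $m+1$ |
| $m\ge2$ cones, arbitrary $M$ | $m+1$ | $2m$ |

## 5 Concluding remarks and future topics

For a single cone, every admissible SOCLCP can be solved with about $\epsilon^{-2}$ products, and this exponent is optimal in high dimension. The upper bound covers the pseudomonotone problems of [15], for all admissible $q$, including those on the boundary of the range. For $(1/\epsilon)$-regular problems over $m$ cones the optimal exponent is $m+1$, and randomization does not improve it.

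Three questions remain open. First, for $m\ge2$ without regularity we have only placed the exponent between $m+1$ and $2m$; the gap comes from the multipliers $\nu$ in Theorem 3.2. Second, we do not claim that the hard matrices of Section 4 are pseudomonotone. The $\mathbb K_s$-nested-cone property may well allow the exponent $1$ for that class. Third, our bounds count products in exact arithmetic, and a numerically stable implementation of the subspaces in Section 3 remains to be developed.
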